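\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\osc}{\operatorname{osc}}

\title{\bfseries Root-$n$ Tests for Heteroskedasticity in Nonparametric Regression under a Stationary Gaussian Mean of Logarithmic Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Root-$n$ tests of constant conditional variance ordinarily require the regression function to have a number of derivatives that grows with the number $q$ of covariates. We show that a stationary component of the regression function needs only logarithmic smoothness, whatever the value of $q$. The covariates have an unknown density on a cube, bounded away from zero and H\"older of order above $q/2$. The errors have a bounded conditional moment of order above four, and their higher-order features may vary with the covariates. The regression function is a trend of H\"older order above $q/4$ plus a continuous path of a stationary Gaussian field, or of a random-phase Fourier series, whose unknown spectral measure integrates $\log^\beta(e+|\xi|)$. For $\beta>1$ we construct Cram\'er--von Mises and Kolmogorov--Smirnov statistics that have the same null and Pitman limits as if the errors were observed, together with a valid multiplier bootstrap. For $\beta>2$ this holds for almost every fixed path. The logarithmic scale is exact. Against finite-dimensional families of variance functions that contain the first harmonics, and with a bound on the expected supremum of the field, the minimax separation rate is $n^{-\min\{1/2,\,\beta/(1+\beta)\}}$. For $\beta\ge1$ the constancy of the variance is therefore testable at the root-$n$ rate, although its value cannot be estimated uniformly faster than $(\log n)^{-\beta}$.
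\end{abstract}

\section{Introduction}

A test for heteroskedasticity must distinguish noise from local variation in the regression function. In the model
\begin{equation}\label{model}
Y=m(X)+\varepsilon,\qquad \E[\varepsilon\mid X]=0,\qquad v(X)=\E[\varepsilon^2\mid X],
\end{equation}
with $X\in\mathbb R^q$, any part of $m$ that the fit misses stays in the residuals and is counted as variance. Existing tests make that part negligible by assuming that $m$ is smooth (Dette and Munk, 1998; Zheng, 2009; Chown and M\"uller, 2018). Feng and Song (2026) recently obtained root-$n$ local power while allowing the conditional skewness and kurtosis to depend on the covariates. Their theory asks for more than $q$ derivatives of $m$.

That requirement excludes many regression functions in everyday use. In kriging and Gaussian process regression, $m$ is a smooth trend plus a path of a stationary random field. Under the exponential covariance, the path has no more than half a derivative in any dimension. This paper asks whether homoskedasticity can still be tested at the parametric rate when the covariance function is unknown and belongs to no parametric family.

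Three earlier results are closest. Kotekal and Kundu (2025) derive minimax separation rates for heteroskedasticity on a univariate grid. For a $\tau$-H\"older mean their rate contains the term $n^{-2\tau}$, also found in estimation by Wang et al.\ (2008), which exceeds $n^{-1/2}$ once $\tau<1/4$. Aronow and Lopatto (2026), answering a question that goes back to Robins et al.\ (2008), treat random designs whose density is only bounded above and below. They show that a constant variance is uniformly root-$n$ estimable exactly when $\tau\ge q/4$. Tang, Zhang and Banerjee (2021) obtain a root-$n$ estimator of a constant noise variance below that threshold. They do so for Gaussian errors and a Mat\'ern covariance of known smoothness, on a grid with $q\le3$ and under an eigenvalue condition. In these results the parametric rate requires either $q/4$ derivatives or a parametric covariance.

Our starting point is a feature of the process of Feng and Song (2026). They center it with a variance estimator built from the same marks, so a bias that does not depend on location cancels exactly. The residuals therefore need not be accurate. It is enough that their bias be the same everywhere up to $o(n^{-1/2})$. We construct local variance estimators with this property, although the bias itself may vanish only logarithmically. We assume throughout that the covariates lie in a cube with a positive density of smoothness above $q/2$, that the trend has smoothness above $q/4$, and that the errors have a bounded conditional moment of order above four. Let the spectral measure of the field integrate $\log^\beta(e+|\xi|)$.

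First, for $\beta>1$ and every $q$, the test process is uniformly first-order equivalent to the infeasible process computed from the true errors. Higher-order conditional moments may vary with the covariates, and no model for the spectrum is used. For $\beta>2$ the equivalence holds for almost every path, held fixed as $n\to\infty$. Thus a single test is valid for almost every path of each Mat\'ern field, however small its smoothness index. Likewise, one may take any periodic function of positive Sobolev smoothness and rotate the phases of its Fourier coefficients. This changes no Sobolev norm, and the test is valid for almost every rotation.

Second, we determine how much regularity is needed. Against finite-dimensional families of alternatives that contain the first harmonics, and for fields of bounded expected supremum, the minimax separation rate is $n^{-\min\{1/2,\beta/(1+\beta)\}}$. It does not depend on $q$, and it is parametric exactly when $\beta\ge1$.

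Third, testing and estimation separate. Over the classes with $\beta\ge1$, the common variance cannot be estimated faster than $(\log n)^{-\beta}$.

Several ingredients have known antecedents. Our local estimator subtracts thresholded squared Fourier coefficients, in the manner of Cai and Low (2005) and of the natural lasso of Yu and Bien (2019). Smoothing a functional and then estimating it without bias goes back to Lepski, Nemirovski and Spokoiny (1999). We do this with a Poisson product estimator (see Beskos et al., 2006), whose covariance formula is a case of the Fock space identity of Last and Penrose (2011). The design weights are a geometric-series correction of the kind used by Robins et al.\ (2008). That randomization can overcome a critical regularity is familiar for wave equations (Burq and Tzvetkov, 2008). The contribution here is to make the bias a known, translation-equivariant functional of $m$ alone, to prove that it concentrates at the root-$n$ scale, and to show that the resulting rate is optimal.

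Section~\ref{s2} defines the statistics, and Section~\ref{s3} states the theory. Section~\ref{s4} comments on computation and Section~\ref{s5} concludes. All proofs are in Appendix~\ref{app}.

\section{Hypotheses and Test Statistics}\label{s2}

\subsection{The Hypotheses}

The function $m$ is fixed, or is drawn once independently of the covariates and errors. Given $m$, we observe $n$ i.i.d.\ copies $(Y_i,X_i)$ from \eqref{model}. The covariate takes values in $[0,1]^q$ and has density $f$, distribution function $F$ and empirical distribution function $F_n$. The hypotheses are
\[
H_0:\ v(X)=\sigma^2\ \text{a.s.\ for some }\sigma^2>0,\qquad
H_1:\ v(X)\ \text{is not a.s.\ constant}.
\]
Put $k_x(z)=1(z\le x)-F(x)$, with inequalities read coordinatewise. The function $T(x)=\E[v(X)k_x(X)]$ vanishes identically if and only if $v$ is a.s.\ constant. Our benchmark is the infeasible process
\[
T_n^0(x)=\frac1n\sum_{i=1}^n(\varepsilon_i^2-\sigma^2)k_x(X_i).
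\]
It is the leading term in Feng and Song (2026) without their density weight.

\subsection{Test Statistics}

Let $J\ge4$ be an integer. Divide the cube into $J^q$ congruent \emph{blocks} $B=z_B+J^{-1}[0,1)^q$. For $x\in B$ write $y(x)=J(x-z_B)$, and for a function $u$ write $u^B(y)=u(z_B+y/J)$. Choose a smooth window $\chi\ge0$, supported in $(0,1)^q$, with $\int\chi^2=1$. We require that $\chi$ equal its maximum on $[1/J,1-1/J]^q$ and that its derivatives of order $j$ be bounded by $C_jJ^j$. The block variance $v_B=\int\chi^2v^B$ is estimated, up to a common shift, in three steps.

\medskip\noindent\emph{Residuals.}
Divide the cube into cubes $Q$ of side $a_0=1/\lceil n^{1/(4q)}\rceil$. Let $\{\psi_Q\}$ be a smooth nonnegative partition of unity on $[0,1]^q$, with $\psi_Q$ supported within distance $a_0$ of $Q$ and with derivatives of order $j\le q$ bounded by $Ca_0^{-j}$. Let $\bar Y_Q$ be the average response in $Q$ among the first $n_0=\lceil n^{3/4}\rceil$ observations. For $i>n_0$ set
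\[
\tilde m=\sum_Q\bar Y_Q\psi_Q,\qquad \hat\varepsilon_i=Y_i-\tilde m(X_i),\qquad Z_i=\chi(y(X_i))\hat\varepsilon_i .
\]
Only observations with $i>n_0$ are used in the next two steps.

\medskip\noindent\emph{Mean squared residual.}
Let $\lambda>q/2$ be the assumed smoothness of $f$, and put $\ell=\lceil\lambda\rceil-1$. Subdivide the blocks into \emph{cells} $I$ of side $a$, where $1/a=J\lceil n^{2/(2\lambda+q)}/J\rceil$. Let $\Pi(u,u')$ be the kernel of the orthogonal projection of $L^2[0,1]^q$ onto the polynomials of degree at most $\ell$. Consider an ordered tuple $\mathbf i=(i_0,\dots,i_\ell)$ of distinct observations in one cell. Let $u_0,\dots,u_\ell$ be their covariates after the cell is rescaled to the unit cube, and define
\[
\omega_{\mathbf i}=1+\sum_{j=1}^{\ell}\prod_{l=1}^j\{1-\Pi(u_0,u_l)\}.
\]
This bounded weight corrects for the variation of $f$ within the cell. Let $U_I$ be the average of $\omega_{\mathbf i}Z_{i_0}^2$ over all such tuples in $I$, and put $\hat S_B=(Ja)^q\sum_{I\subset B}U_I$.

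\medskip\noindent\emph{Correction for the regression function.}
Let $\phi_1,\phi_2,\dots$ be the real trigonometric basis of $L^2[0,1]^q$, consisting of $1$, $\sqrt2\cos(2\pi j^\top y)$ and $\sqrt2\sin(2\pi j^\top y)$. Order it by the length of the frequency $j=j_k$, so that $|j_k|\asymp k^{1/q}$ for $k\ge2$. Write $\theta_k(u)=\int\chi u\phi_k$. Given a cutoff $K\ge n$, set
\[
\nu=\frac n{J^{q+1}},\qquad s^2=\frac J\nu,\qquad D=\Big\lfloor\frac n{\log n}\Big\rfloor,\qquad t_k=2s\sqrt{\log k}\;1(k>D).
\]
With $\zeta$ standard normal, define
\[
\rho_k(z)=\E\big(|z+s\zeta|-t_k\big)_+^2,\qquad \Psi(\theta)=\sum_{k\le K}\rho_k(\theta_k).
\]

For each block, draw $N$ from the Poisson law with mean $\nu$. For $j=1,\dots,N$, choose a cell of the block uniformly at random and form a tuple $\mathbf i$ from its next $\ell+1$ observations, taken in the order of their indices and without reuse. Put $W_{jk}=\omega_{\mathbf i}Z_{i_0}\phi_k(y(X_{i_0}))$ and
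\begin{equation}\label{psihat}
\hat\Psi_B=\sum_{k\le K}\sum_{l=0}^{N}\frac{\rho_k^{(l)}(0)}{\nu^l}\sum_{1\le j_1<\dots<j_l\le N}W_{j_1k}\cdots W_{j_lk},
\qquad \hat v_B=\hat S_B-\hat\Psi_B .
\end{equation}
The innermost sum is $1$ for $l=0$. If some cube or cell has too few observations for these steps, set every $\hat v_B=0$.

\begin{remark}
Feng and Song (2026) delete repeated indices from a third-order sum. In \eqref{psihat} they are deleted at every order. As a result, the mean of $\hat\Psi_B$ depends on the errors only through $\E[\varepsilon\mid X]=0$. Thresholding the empirical coefficients directly would leave a bias that depends on the local error law, and that law may differ between blocks under $H_0$.
\end{remark}

With $B(z)$ denoting the block that contains $z$, the test process and statistics are
\[
\hat T_n(x)=\frac1n\sum_{i=1}^n\hat v_{B(X_i)}\{1(X_i\le x)-F_n(x)\},
\]
\[
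\widehat{CvM}_n=\sum_{i=1}^n\hat T_n(X_i)^2,\qquad \widehat{KS}_n=\sup_x|n^{1/2}\hat T_n(x)| .
\]
Adding the same number to every $\hat v_B$ leaves them unchanged.

\section{Asymptotic Theory}\label{s3}

\subsection{Basic Assumptions}

Let $\mathcal C^\tau(L)$ contain the functions on $[0,1]^q$ whose derivatives up to order $\lceil\tau\rceil-1$ are bounded by $L$, those of the highest order being H\"older with exponent $\tau-\lceil\tau\rceil+1$ and constant $L$.

\begin{description}
\item[Assumption 1.] $f\in\mathcal C^\lambda(L)$ with $\lambda>q/2$, and $f\ge1/L$ on $[0,1]^q$.
\item[Assumption 2.] $\E[|\varepsilon|^{4+\delta}\mid X]\le L$ a.s.\ for some $\delta>0$.
\item[Assumption 3.] $m=m_0+G$, where $m_0\in\mathcal C^\tau(L)$ is nonrandom and $\tau>q/4$. The field $G$ has continuous paths on $\mathbb R^q$ and is either
(a) centered, stationary and Gaussian, or
(b) a series $\sum_jc_j\cos(2\pi\xi_j^\top x+\vartheta_j)$ with nonrandom $c_j,\xi_j$ and independent phases uniform on $[0,2\pi]$.
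Its spectral measure $M$, defined by $\E[G(x)G(0)]=\int e^{2\pi i\xi^\top x}M(d\xi)$, satisfies
\[
\int\log^\beta(e+|\xi|)\,M(d\xi)\le L\quad\text{for some }\beta>0 .
\]
\item[Assumption 4.] $\beta>1$, $K=\lceil e^{\sqrt n}\rceil$, $J\to\infty$ and $J=O(\log\log n)$.
\end{description}

Below, $C$, $c$ and $J_0$ are positive constants that depend only on $q,\lambda,\tau,\delta,\beta,L$ and on the constants in the choice of $\chi$ and $\psi_Q$. The values of $C$ and $c$ may change between lines. Unless a path is said to be fixed, probabilities include the draw of $G$.

\begin{remark}
The measure $M$ may be discrete, singular or anisotropic, and $G=0$ is allowed. Every Mat\'ern field satisfies the spectral condition for all $\beta$, with a suitable $L$. The statistics in Assumption~4 use none of $M$, $\beta$, $\tau$ or $L$. Assumptions~1 and~2 are not implied by those of Feng and Song (2026), who allow unbounded covariates and impose only an unconditional moment bound. Their condition on the smoothness of the density is $\lambda>q-1$.
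\end{remark}

The first proposition concerns a fixed regression function and requires no smoothness of it. Define
\[
H(u)=\int\chi^2u^2-\Psi(\theta(u)),\qquad
\Lambda_B=\frac{J^q}n\sum_{i:X_i\in B}\frac{\chi^2(y(X_i))}{f(X_i)}\{\varepsilon_i^2-v(X_i)\}.
\]
Let $\bar m_Q=\int_Qmf/\int_Qf$, $e_n(m)=\|m-\sum_Q\bar m_Q\psi_Q\|_2$ and $\bar v=\int v$. Norms of functions refer to Lebesgue measure on the unit cube.

\begin{proposition}\label{p1}
Suppose Assumptions 1 and 2 hold, $J_0\le J=O(\log\log n)$ and $K\ge n$. Then
\[
\max_B\big|\hat v_B-v_B-H(m^B)-\Lambda_B\big|
=O_p\Big(J^Cn^{-1/2}\big\{e_n(m)+\|v-\bar v\|_2+(\log n)^{-1/2}\big\}\Big),
\]
uniformly over $f$, the error laws, and all measurable $m$ with $\|m\|_\infty\le J^{1/4}$.
\end{proposition}

The bias $H(m^B)$ can be far larger than $n^{-1/2}$. However, the functional $H$ involves neither the design density nor the error law, and it is the same for every block. The next proposition shows that its value is also nearly the same.

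\begin{proposition}\label{p2}
Suppose Assumptions 1 and 3 hold, $J=O(\log\log n)$ and $K=\lceil\exp(n^{1/(1+\min\{\beta,1\})})\rceil$. There are nonrandom numbers $b_n$, depending on the law of $G$, such that uniformly over the model
\[
\max_B|H(m^B)-b_n|=
\begin{cases}
O_p\big(J^Cn^{-\beta/(1+\beta)}\big),&\beta\le1,\\[2pt]
O_p\big(J^Cn^{-1/2}(\log n)^{(1-\beta)/2}\big),&\beta>1,
\end{cases}
\]
and $e_n(m)=O_p((\log n)^{-\beta/2})$. For $\beta>1$, both bounds hold almost surely after multiplication by $(\log n)^{1/2}$.
\end{proposition}

\subsection{Asymptotic Null Distributions}

\begin{theorem}\label{t1}
Under Assumptions 1--4 and $H_0$,
\begin{equation}\label{oracle}
\sup_x\big|\hat T_n(x)-T_n^0(x)\big|=o_p(n^{-1/2}).
\end{equation}
If $\beta>2$, then for almost every path of $G$, \eqref{oracle} holds with $m=m_0+G$ fixed.
\end{theorem}

Let $\mu_4(X)=\E[\varepsilon^4\mid X]$. Let $\mathbb B$ be the centered Gaussian process on $[0,1]^q$ with continuous paths and covariance $\E[\{\mu_4(X)-\sigma^4\}k_x(X)k_{x'}(X)]$.

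\begin{corollary}\label{c1}
Under Assumptions 1--4 and $H_0$, $n^{1/2}\hat T_n\Rightarrow\mathbb B$ in $\ell^\infty([0,1]^q)$. Hence $\widehat{CvM}_n\xrightarrow{d}\int\mathbb B^2dF$ and $\widehat{KS}_n\xrightarrow{d}\sup_x|\mathbb B(x)|$.
\end{corollary}

\subsection{Asymptotic Power under Alternatives}

For a bounded measurable function $\dot v$, consider the Pitman alternatives
\[
H_{1n}:\ v=\sigma^2+n^{-1/2}\dot v .
\]
Along this sequence only the error law changes, Assumption~2 holds with fixed constants, and $\E[\varepsilon^4\mid X]\to\mu_4(X)$ in $L^1$. Put $\Delta(x)=\E[\dot v(X)k_x(X)]$. This drift is nonzero whenever $\dot v$ is not a.s.\ constant.

\begin{theorem}\label{t2}
Let Assumptions 1--4 hold.
\begin{enumerate}
\item[(i)] Under $H_1$, $\sup_x|\hat T_n(x)-T(x)|=o_p(1)$, and both statistics diverge in probability.
\item[(ii)] Under $H_{1n}$, \eqref{oracle} remains true and $n^{1/2}\hat T_n\Rightarrow\mathbb B+\Delta$. The statistics converge in distribution to $\int(\mathbb B+\Delta)^2dF$ and $\sup_x|\mathbb B(x)+\Delta(x)|$.
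\end{enumerate}
\end{theorem}

\subsection{Multiplier Bootstrap Approximation}

Critical values require only consistent residuals, so the correction \eqref{psihat} is not repeated. Let $\hat\sigma^2$ be the average of $\hat\varepsilon_i^2$ over $i>n_0$, and let $V_i$ be independent random signs. Define
\[
\hat T_n^*(x)=\frac1n\sum_{i>n_0}V_i(\hat\varepsilon_i^2-\hat\sigma^2)\{1(X_i\le x)-F_n(x)\}.
\]
Each test rejects when its statistic exceeds the conditional $(1-\alpha)$-quantile of the same functional of $\hat T_n^*$.

\begin{theorem}\label{t3}
Let Assumptions 1--4 hold. Under $H_0$ or $H_{1n}$, the conditional law of $n^{1/2}\hat T_n^*$ given the sample converges weakly in probability to the law of $\mathbb B$. Both tests are consistent under $H_1$. Under $H_0$ their rejection probabilities tend to $\alpha$, provided that $\E[\varepsilon^4]>\sigma^4$.

If $\beta>2$, these statements, Corollary~\ref{c1} and Theorem~\ref{t2} also hold with $m$ fixed, for almost every path of $G$.
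\end{theorem}

\subsection{Minimax Separation Rates}

Fix $q,\lambda,\tau,\delta$ and a sufficiently large $L$. Let $\mathcal P_\beta$ be the set of laws of the sample, averaged over $G$, that satisfy Assumptions 1--3 and $\E\sup_{[0,1]^q}|G|\le L$. Let $\mathcal V$ be any finite-dimensional space of continuous functions on the cube that contains $1$, $\cos2\pi x_1$ and $\sin2\pi x_1$. With $\osc v=\max v-\min v$, define
\[
\mathcal R_n(\epsilon)=\inf_\varphi\Big\{\sup_{P\in\mathcal P_\beta:\,H_0}\E_P\varphi+\sup_{P\in\mathcal P_\beta:\,v\in\mathcal V,\ \osc v\ge\epsilon}\E_P(1-\varphi)\Big\},
\]
where the infimum is over all tests, including randomized ones.

\begin{theorem}\label{t4}
Let $q\ge1$, $\beta>0$ and $r_n=n^{-\min\{1/2,\ \beta/(1+\beta)\}}$. Then
\[
\lim_{A\to\infty}\limsup_{n\to\infty}\mathcal R_n(Ar_n)=0,\qquad
\lim_{A\to0}\liminf_{n\to\infty}\mathcal R_n(Ar_n)=1 .
\]
The lower bound already holds with a uniform design, no trend, a Gaussian field and standard normal errors under the null, and $m=0$ under the alternative.
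\end{theorem}

The parametric rate for $\beta\ge1$ cannot be obtained by estimating the variance accurately.

\begin{proposition}\label{p3}
For $\beta\ge1$ there is $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\tilde\sigma^2}\ \sup_{P\in\mathcal P_\beta:\,H_0}P\big\{|\tilde\sigma^2-\sigma^2|\ge c(\log n)^{-\beta}\big\}\ge\tfrac12 .
\]
\end{proposition}

\begin{remark}[Role of Stationarity]\label{r3}
Stationarity cannot simply be dropped. Suppose the model also allowed $G$ to be multiplied by the smooth envelope $(2+\cos2\pi x_1)^{1/2}$. For $\beta\ge1$, the proof of Proposition~\ref{p3} then shows that $\mathcal R_n(c(\log n)^{-\beta})\to1$.
\end{remark}

\section{Practical Implementation}\label{s4}

For each $k$, the inner sums in \eqref{psihat} are the coefficients of the polynomial $\prod_{j\le N}(1+zW_{jk})$. They can be computed in $O(N^2)$ arithmetic operations. The expensive choice is the cutoff $K$, which is superpolynomial in Assumption~4 in order to cover logarithmic spectral tails.

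\begin{remark}[Polynomial Cutoff]\label{r4}
Suppose $\int|\xi|^{2\gamma}M(d\xi)<\infty$ for some $\gamma>0$, as holds for Mat\'ern fields. Then Theorems~\ref{t1}--\ref{t3} and Corollary~\ref{c1}, including their almost-sure forms, hold with $K=\lceil n^A\rceil$ for any $A>\max\{1,q/(4\gamma)\}$. For fixed $q$, $\lambda$ and $A$, the number of arithmetic operations is then polynomial in $n$.
\end{remark}

The tuning sequences were chosen to keep the proofs short. We make no claim about finite-sample performance.

\section{Concluding Remarks}\label{s5}

Under a smooth positive design on a cube, a stationary Gaussian or random-phase component of the regression function need not be estimated accurately in order to test homoskedasticity. One logarithmic moment of its spectrum is the exact threshold, on the scale $\log^\beta$, for root-$n$ separation in Theorem~\ref{t4}. Any higher logarithmic moment gives the limits available with observed errors. These conclusions hold in every fixed dimension and allow covariate-dependent higher-order moments. The dimension still enters the conditions on the trend and the design density. We do not know whether $\lambda>q/2$ can be relaxed when the spectrum is unrestricted.

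\appendix
\section{Proofs}\label{app}

Since $J\ge4$, constant factors can be absorbed into $J^C$. Since $J=O(\log\log n)$, we have $J^C=o((\log n)^c)$ for all $C,c>0$. A union bound over the $J^q$ blocks changes only the exponent $C$.

\subsection{Unbiased Estimation of $\Psi$}

The quantity $\Psi(\theta)^{1/2}$ is the $L^2$ norm of the random vector $((|\theta_k+s\zeta|-t_k)_+)_{k\le K}$. Also $\E(|\zeta|-t)_+^2\le e^{-t^2/2}$ for $t\ge0$. Therefore
\begin{equation}\label{lip}
|\Psi(\theta)^{1/2}-\Psi(\theta')^{1/2}|\le\|\theta-\theta'\|,\qquad
\Psi(0)\le s^2\Big(D+\sum_{k>D}k^{-2}\Big)\le\frac{J^C}{\log n}.
\end{equation}

\begin{lemma}\label{l1}
Let $W_1,W_2,\dots$ be i.i.d.\ vectors in $\mathbb R^K$, independent of $N\sim\mathrm{Poisson}(\nu)$. Let $\theta=\E W_1$, and suppose that $\Gamma=\nu^{-1}\E[W_1W_1^\top]$ has operator norm at most $s^2/2$. Then the statistic $\hat\Psi$ in \eqref{psihat} satisfies
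\[
\E\hat\Psi=\Psi(\theta),\qquad \Var\hat\Psi\le4s^2\Psi(\theta).
\]
\end{lemma}

\begin{proof}
For an entire function $P$, let
$L_kP=\sum_{l\le N}P^{(l)}(0)\nu^{-l}\sum_{j_1<\dots<j_l\le N}W_{j_1k}\cdots W_{j_lk}$.
Thus $\hat\Psi=\sum_kL_k\rho_k$. For $P(z)=e^{\alpha z}$ we have $L_kP=\prod_{j\le N}(1+\alpha W_{jk}/\nu)$. The Poisson generating function gives
\[
\E\prod_{j\le N}\Big(1+\frac{\alpha W_{jk}}\nu\Big)\Big(1+\frac{\alpha'W_{jk'}}\nu\Big)
=\exp(\alpha\theta_k+\alpha'\theta_{k'}+\alpha\alpha'\Gamma_{kk'}).
\]
The expectation stays finite when $\alpha$, $\alpha'$ and the $W$'s are replaced by their absolute values, so we may compare coefficients. For all polynomials $P$ and $\tilde P$ this yields
\begin{equation}\label{fock}
\E L_kP=P(\theta_k),\qquad
\E[L_kP\;L_{k'}\tilde P]=\sum_{l\ge0}\frac{(\Gamma_{kk'})^l}{l!}P^{(l)}(\theta_k)\tilde P^{(l)}(\theta_{k'}).
\end{equation}

We next extend \eqref{fock} to the functions $\rho_k$. With $\gamma=s^2/2$, put
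\[
\|P\|_{(k)}^2=\sum_{l\ge0}\frac{\gamma^l}{l!}|P^{(l)}(\theta_k)|^2
=\frac1{\pi\gamma}\int_{\mathbb C}|P(\theta_k+z)|^2e^{-|z|^2/\gamma}\,d^2z .
\]
Because $|\Gamma_{kk'}|\le\gamma$, the series in \eqref{fock} is bounded by $\|P\|_{(k)}\|\tilde P\|_{(k')}$. As a Gaussian convolution, $\rho_k$ is entire, with
$|\rho_k(x+iy)|\le e^{y^2/(2s^2)}(x^2+s^2)$.
Apply Cauchy's estimate on the circle of radius $1.1|z|$. It bounds every Taylor polynomial of $\rho_k$ at the origin by a fixed multiple of $(|z|^2+s^2)e^{0.61|z|^2/s^2}$. By dominated convergence, these polynomials converge to $\rho_k$ in $\|\cdot\|_{(k)}$. Their images under $L_k$ are thus Cauchy in $L^2$, and they equal $L_k\rho_k$ once the degree exceeds $N$. Hence \eqref{fock} holds for $\rho_k$ and $\rho_{k'}$. In particular, $\E\hat\Psi=\Psi(\theta)$.

The matrix with entries $(\Gamma_{kk'})^l$ is a principal submatrix of $\Gamma^{\otimes l}$, so its norm is at most $s^{2l}$. Consequently
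\[
\Var\hat\Psi\le\sum_k\sum_{l\ge1}\frac{s^{2l}}{l!}\rho_k^{(l)}(\theta_k)^2
=\sum_k\Var\big\{(|\theta_k+s\zeta|-t_k)_+^2\big\}\le4s^2\sum_k\rho_k(\theta_k).
\]
The equality is Parseval's identity for Hermite polynomials. The last step is the Gaussian Poincar\'e inequality $\Var g(\zeta)\le\E g'(\zeta)^2$.
\end{proof}

By Parseval's identity, $H(u)=\sum_{k\ge1}h_k(\theta_k(u))$, where $h_k(z)=z^2-\rho_k(z)$ for $k\le K$ and $h_k(z)=z^2$ for $k>K$. For $k\le K$, the function $h_k+s^2$ is a Gaussian smoothing of the Huber function $z^2-(|z|-t_k)_+^2$. It follows that
\begin{equation}\label{huber}
h_k\text{ is even and }0\le h_k''\le2\ \text{ for all }k,\qquad |h_k'|\le2t_k\ \text{ for }k\le K .
\end{equation}
In particular, $h_k$ is constant for $k\le D$.

\subsection{Proof of Proposition \ref{p1}}

\emph{Step 1: the pilot.} With probability tending to one, each of the $O(n^{1/4})$ cubes $Q$ contains at least $cn^{1/2}$ pilot observations. Given the cube memberships, $\bar Y_Q$ then has mean $\bar m_Q$ and variance at most $CJn^{-1/2}$. By Chebyshev's inequality, $\max_Q|\bar Y_Q-\bar m_Q|\le n^{-1/16}$ with probability tending to one. Condition on a pilot sample with this property, and put $d=m-\tilde m$. Then
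\[
\|d\|_\infty\le3J^{1/4},\qquad \|d\|_2\le e_n(m)+n^{-1/16}.
\]

The function $\chi\tilde m^B$ extends periodically, and its derivatives of order $q$ are bounded by $J^Cn^{1/4}$. Hence $\sum_{k>D}\theta_k(\tilde m^B)^2\le J^Cn^{1/2}D^{-2}$. By \eqref{huber}, $|h_k(z)-h_k(z')|\le|z-z'|(|z|+|z'|)$. The Cauchy--Schwarz inequality over $k>D$ gives
\begin{equation}\label{pilot}
|H(d^B)-H(m^B)|\le J^Cn^{-3/4}\log n .
\end{equation}

\emph{Step 2: the weights.} Since $\lambda>q/2$, we have $a^\lambda\le Cn^{-1/2-c}$ and $na^q\ge cn^{c}$. Let $p$ be the density of a rescaled covariate, conditional on its lying in the cell $I$. Put $\lambda'=\min\{\lambda,1\}$. The projection $\Pi$ is bounded on $L^\infty$ and reproduces polynomials of degree $\ell$, so Taylor's theorem gives
\[
\|p-1\|_\infty\le Ca^{\lambda'},\qquad \|p-\Pi p\|_\infty\le Ca^\lambda .
\]
For a tuple of independent observations from the cell, $\E[\omega\mid u_0]=\sum_{j=0}^\ell\{1-\Pi p(u_0)\}^j$. Summing the geometric series,
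\begin{equation}\label{g}
p(u_0)\E[\omega\mid u_0]=1-\{1-\Pi p(u_0)\}^{\ell+1}+O(a^\lambda)=1+O(a^\lambda).
\end{equation}
Let $g$ denote the left side of \eqref{g}, pieced together over the cells of $B$ and regarded as a function of the block coordinate $y$.

We also need
\begin{equation}\label{deg}
\E[\omega\mid u_l]=1+O(a^{\lambda'}),\qquad l=0,\dots,\ell .
\end{equation}
As $\omega$ is bounded, it suffices to check that the conditional mean is exactly $1$ when $p=1$. The function $1-\Pi(u,u')$ integrates to zero in each argument. If $l\ne1$, integration over $u_1$ removes every product in $\omega$. If $l=1$, integration over $u_2$ removes those with $j\ge2$, and integration over $u_0$ removes the remaining one.

\emph{Step 3: the term $\hat S_B$.} Let $N_I$ count the observations $i>n_0$ in $I$. By Chernoff's inequality, with probability tending to one,
\begin{equation}\label{counts}
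\max_I\big|N_I/\{n\Prob(X\in I)\}-1\big|\le n^{-c}.
\end{equation}
In this step, condition also on cell memberships that satisfy \eqref{counts}. Let $\chi_I$ be the value of the window at the center of $I$, and decompose
\[
Z_i^2=\eta_i+\bar v\chi_I^2+R_i,\qquad \eta_i=\chi^2(\varepsilon_i^2-v),\qquad
R_i=\chi^2(2d\varepsilon_i+d^2+v-\bar v)+\bar v(\chi^2-\chi_I^2).
\]
Here all functions are evaluated at observation $i$. The difference $U_I-N_I^{-1}\sum_{i>n_0:X_i\in I}\eta_i$ is a $U$-statistic with kernel
\[
\kappa=(\omega-1)\eta_{i_0}+\bar v\chi_I^2\omega+\omega R_{i_0}.
\]
Counting the pairs of tuples that share exactly one index, or at least two, bounds its variance by
\[
CN_I^{-1}\max_l\Var\big(\E[\kappa\mid X_{i_l},Y_{i_l}]\big)+CN_I^{-2}\E\kappa^2 .
\]

By \eqref{deg} and $\E[\eta_i\mid X_i]=0$, the first two terms of $\kappa$ contribute $O(a^{2\lambda'})$ to the maximum. The third contributes at most $C\E[R_i^2\mid X_i\in I]$. This is at most $J^C$ times the average over $I$ of $d^2+(v-\bar v)^2+a^2$. Finally $\E\kappa^2\le J^C$. The cells are independent, so the weighted sum of these $U$-statistics over $B$ has variance at most
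\[
J^Cn^{-1}\big(\|d\|_2^2+\|v-\bar v\|_2^2+n^{-c}\big).
\]
By \eqref{g}, its mean is $\int g\chi^2\{v^B+(d^B)^2\}=v_B+\|\chi d^B\|_2^2+O(J^Ca^\lambda)$.

In the remaining linear term, $\eta_i$ has the coefficient $(Ja)^q/N_I$. By \eqref{counts} this equals $J^q\{1+O(n^{-c})\}/\{nf(X_i)\}$. Given the covariates, the $\eta_i$ are independent and centered with bounded variances. Replacing the coefficient by $J^q/\{nf(X_i)\}$ and restoring the $n_0$ pilot terms therefore costs $O_p(J^Cn^{-1/2-c})$. We obtain
\begin{equation}\label{S}
\hat S_B=v_B+\|\chi d^B\|_2^2+\Lambda_B+O_p\big(J^Cn^{-1/2}\{\|d\|_2+\|v-\bar v\|_2+n^{-c}\}\big).
\end{equation}

\emph{Step 4: the term $\hat\Psi_B$.} Here we condition on the pilot alone. The number of tuples requested from a cell is Poisson with mean $na^q/J$. If $J_0>4L(\ell+1)$, then \eqref{counts} and Chernoff's inequality show that no cell is exhausted, with probability tending to one. We may therefore compute $\hat\Psi_B$ from an infinite continuation of the sample.

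The vectors $W_j=(W_{jk})_{k\le K}$ are then i.i.d.\ and independent of $N$, with mean $\theta(gd^B)$. The block coordinate of the leading observation in a tuple has density at most $2$ for large $n$. By orthonormality of the $\phi_k$, every $x\in\mathbb R^K$ satisfies
\[
\E(x^\top W_1)^2\le C(1+\|d\|_\infty^2)|x|^2\le CJ^{1/2}|x|^2\le\tfrac12\nu s^2|x|^2,
\]
where the last inequality holds for $J\ge J_0$. Lemma~\ref{l1}, \eqref{lip} and \eqref{g} now give
\[
\hat\Psi_B=\Psi(\theta(d^B))+O(J^Ca^\lambda)+O_p\big(J^Cn^{-1/2}\{\|d\|_2+(\log n)^{-1/2}\}\big).
\]
Subtract this from \eqref{S} and apply \eqref{pilot}. All stochastic remainders were bounded in second moment, outside events whose probabilities vanish uniformly. The bound therefore holds for the maximum over blocks, and uniformly over the stated class. \qed

\subsection{Proof of Proposition \ref{p2} and Remark \ref{r4}}

Put $\gamma_k=\theta_k(G^B)$ and $A_k(\xi)=\int\chi(y)\phi_k(y)e^{2\pi i\xi^\top y/J}dy$. By stationarity, the law of $(\gamma_k)_k$ does not depend on $B$. It is symmetric, and
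\begin{equation}\label{cov}
\Var\sum_kx_k\gamma_k=\int\Big|\sum_kx_kA_k\Big|^2dM
\end{equation}
for every finitely supported real sequence $(x_k)$.

\begin{lemma}\label{l2}
Let $G$ be as in Assumption 3 and let $u>0$.
\begin{enumerate}
\item[(i)] Let $\Phi:\mathbb R^K\to\mathbb R$ be smooth with $|\partial_k\Phi|\le w_k$, and put $\varsigma^2=\int(\sum_kw_k|A_k|)^2dM$. Then $\Prob\{|\Phi(\gamma)-\E\Phi(\gamma)|>u\varsigma\}\le2e^{-u^2/4}$.
\item[(ii)] Let $\mathcal L$ be a bounded linear map from $L^2[0,1]^q$ to a Hilbert space. Then $\Prob\{\|\mathcal LG\|>(1+u)(\E\|\mathcal LG\|^2)^{1/2}\}\le e^{-u^2/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use Theorems 5.6 and 6.2 of Boucheron, Lugosi and Massart (2013). A $\varsigma$-Lipschitz function of a standard normal vector exceeds its mean by more than $t$ with probability at most $e^{-t^2/(2\varsigma^2)}$. For a function of independent variables that changes by at most $D_j$ when the $j$th variable changes, the bound is $\exp(-2t^2/\sum_jD_j^2)$. Infinite series are handled by passing to the limit in their partial sums.

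In case (a), write $(\gamma_k)_{k\le K}$ as a linear image of a standard normal vector. By \eqref{cov}, the composition with $\Phi$ is $\varsigma$-Lipschitz. Similarly, $\|\mathcal LG\|$ is Lipschitz with constant at most $(\E\|\mathcal LG\|^2)^{1/2}$.

In case (b), $M=\frac14\sum_jc_j^2(\delta_{\xi_j}+\delta_{-\xi_j})$. Changing $\vartheta_j$ changes $\Phi(\gamma)$ by at most $2|c_j|\sum_kw_k|A_k(\xi_j)|$, and the squares of these bounds sum to $8\varsigma^2$. For the $j$th summand $G_j$ of the series, $\sup_{\vartheta_j}\|\mathcal LG_j\|^2\le2\E\|\mathcal LG_j\|^2$. The squared changes of $\|\mathcal LG\|$ therefore sum to at most $8\E\|\mathcal LG\|^2$.
\end{proof}

\emph{Step 1: centering.} Let $\theta_k^0=\theta_k(m_0^B)$. The periodic extension of $\chi m_0^B$ has $\mathcal C^\tau$ norm at most $J^C$. Jackson's approximation theorem and $\tau>q/4$ give
\begin{equation}\label{trend}
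\sum_{k>D}(\theta_k^0)^2\le J^CD^{-2\tau/q}\le J^Cn^{-1/2-c}.
\end{equation}
Define $\Phi(\gamma)=\sum_{k\le K}h_k(\theta_k^0+\gamma_k)$ and $b_n=\sum_{k\le K}\E h_k(\gamma_k)$. The number $b_n$ does not depend on $B$. By symmetry and \eqref{huber}, the function $z\mapsto\E h_k(z+\gamma_k)$ is even with second derivative in $[0,2]$, and it is constant for $k\le D$. Hence $0\le\E\Phi(\gamma)-b_n\le\sum_{k>D}(\theta_k^0)^2$. Since $H(m^B)=\Phi(\gamma)+\sum_{k>K}(\theta_k^0+\gamma_k)^2$, we get from \eqref{trend}
\begin{equation}\label{split}
|H(m^B)-b_n|\le|\Phi(\gamma)-\E\Phi(\gamma)|+2\sum_{k>K}\gamma_k^2+J^Cn^{-1/2-c}.
\end{equation}

\emph{Step 2: fluctuation.} Integration by parts gives
$|A_k(\xi)|\le J^C\sum_\pm(1+|\xi/J\pm j_k|)^{-3q}$.
Thus $|A_k(\xi)|\le J^Ck^{-3}$ when $|\xi|\le|j_k|/2$, and $\sum_k|A_k(\xi)|\le J^C$ for every $\xi$. Using
\[
\log k\le C\log(e+|\xi|)+C\log(e+|\xi/J\pm j_k|),
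\]
we also obtain $\sum_k\sqrt{\log k}\,|A_k(\xi)|\le J^C\sqrt{\log(e+|\xi|)}$.

By \eqref{huber}, Lemma~\ref{l2}(i) applies with $w_k=2t_k$. The three bounds just derived show that
\[
\varsigma^2\le\frac{J^C}n\Big[D^{-2}+\int_{|\xi|>cD^{1/q}}\min\{\log(e+|\xi|),\log K\}\,M(d\xi)\Big].
\]
For $\beta>1$ the integral is at most $C(\log n)^{1-\beta}$. For $\beta\le1$ it is at most $L(\log K)^{1-\beta}\le Cn^{(1-\beta)/(1+\beta)}$. In both cases $\varsigma$ is bounded by the rate in the proposition.

\emph{Step 3: omitted frequencies.} Parseval's identity gives $\sum_k|A_k(\xi)|^2=1$. Combining this with the bound $J^Ck^{-3}$,
\begin{equation}\label{tail}
\E\sum_{k>K}\gamma_k^2\le J^CK^{-1}+M\{|\xi|>cK^{1/q}\}\le J^C(\log K)^{-\beta}.
\end{equation}
This is at most $J^Cn^{-\beta/(1+\beta)}$ for $\beta\le1$, and at most $J^Cn^{-\beta/2}$ for $\beta>1$. With \eqref{split}, the first claim follows.

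\emph{Step 4: the pilot error.} At each point $x$, the difference $m(x)-\sum_Q\bar m_Q\psi_Q(x)$ is an average of increments $m(x)-m(x')$ with $|x-x'|\le Ca_0$. So $e_n(m_0)\le Cn^{-c}$, and Jensen's inequality gives
\[
\E e_n(G)^2\le C\int\min\{1,a_0^2|\xi|^2\}\,dM\le Ca_0+CM\{|\xi|>a_0^{-1/2}\}\le C(\log n)^{-\beta}.
\]

For the almost-sure bounds, apply Lemma~\ref{l2} with $u=4\sqrt{\log n}$ to $\Phi(\gamma)$, to $(\sum_{k>K}\gamma_k^2)^{1/2}$ and to $e_n(G)$. The failure probabilities are $O(J^qn^{-4})$, so the Borel--Cantelli lemma applies. The term in \eqref{tail} gains a factor $\log n$. This is harmless for $\beta>1$, because that term is then $O(n^{-1/2-c})$.

Under the condition of Remark~\ref{r4}, Assumption~3 holds with $\beta=3$ for a suitable $L$. For $\beta>1$, the size of $K\ge n$ matters only in \eqref{tail}. With $K=\lceil n^A\rceil$, its middle expression is $O(J^CK^{-1}+K^{-2\gamma/q})$. This is again smaller than $n^{-1/2}$ by a power of $n$. Proposition~\ref{p2} and the proofs below therefore apply unchanged. \qed

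\subsection{Proofs of Theorems \ref{t1}--\ref{t3} and Corollary \ref{c1}}

Under Assumptions 1--4, path continuity and Proposition~\ref{p2} give, for every $C$,
\begin{equation}\label{good}
J^{-1/4}\|m\|_\infty\to0,\qquad J^Ce_n(m)\to0,\qquad n^{1/2}\max_B|H(m^B)-b_n|\to0 .
\end{equation}
These limits hold in probability, and almost surely if $\beta>2$. Nothing else about $m$ is used below, and Proposition~\ref{p1} is uniform in $m$. The arguments therefore prove both the unconditional statements and those for a fixed path.

We use the following consequence of Lemma 19.34 of van der Vaart (1998), which allows the law of the i.i.d.\ observations to change with $n$.

\begin{quote}
(E) Suppose that classes $\mathcal F_n$ have $L^2$ bracketing numbers at most $C\epsilon^{-C}$ for $\epsilon\le1$, that their envelopes are bounded in $L^{2+\delta/2}$, and that $\sup_{g\in\mathcal F_n}\E g^2\to0$. Then the supremum of the centered, root-$n$ scaled empirical process over $\mathcal F_n$ is $o_p(1)$.
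\end{quote}

\emph{The expansion.} Write $\hat T_n(x)=\sum_B\hat w_B(x)\hat v_B$, where
\[
\hat w_B(x)=\frac1n\sum_i1(X_i\in B)\{1(X_i\le x)-F_n(x)\},\qquad w_B(x)=\E[1(X\in B)k_x(X)].
\]
Each family of weights sums to zero and has absolute sum at most $2$. Since rectangles form a Donsker class, $\sup_x\sum_B|\hat w_B(x)-w_B(x)|=O_p(J^qn^{-1/2})$. For $z\in B$ define
\[
k_{J,x}(z)=\frac{J^q\,\Prob(X\in B)\,\chi^2(y(z))}{f(z)}\,\big\{\Prob(X\le x\mid X\in B)-F(x)\big\}.
\]
Then $\E k_{J,x}(X)=0$, and
\[
\sum_Bw_B(x)v_B=\E[v(X)k_{J,x}(X)],\qquad
\sum_Bw_B(x)\Lambda_B=\frac1n\sum_i\{\varepsilon_i^2-v(X_i)\}k_{J,x}(X_i).
\]
The first factor of $k_{J,x}$ is bounded and tends to $1$ in $L^2$. The second equals $k_x(z)$ unless $B$ meets one of the hyperplanes $z_l=x_l$, and such blocks have total volume $O(1/J)$. Hence
\begin{equation}\label{kJ}
\sup_x\|k_{J,x}-k_x\|_2\to0 .
\end{equation}

Assume $H_{1n}$, which includes $H_0$ as the case $\dot v=0$. Proposition~\ref{p1} and \eqref{good} give
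\[
\max_B|\hat v_B-b_n-v_B-\Lambda_B|=o_p(n^{-1/2}).
\]
Also $\max_B|v_B-\sigma^2+\Lambda_B|=O_p(J^Cn^{-1/2})$. The constant $b_n+\sigma^2$ cancels in $\hat T_n$, after which $\hat w_B$ may be replaced by $w_B$. Uniformly in $x$,
\begin{align*}
n^{1/2}\{\hat T_n(x)-T_n^0(x)\}={}&n^{-1/2}\sum_i\{\varepsilon_i^2-v(X_i)\}(k_{J,x}-k_x)(X_i)\\
&+\E[\dot v(X)k_{J,x}(X)]-\frac1n\sum_i\dot v(X_i)k_x(X_i)+o_p(1).
\end{align*}
The second line is $o_p(1)$ by \eqref{kJ} and the Glivenko--Cantelli theorem.

For the first line, consider $\Prob(X\le x\mid X\in B(z))$, $1(z\le x)$ and $F(x)$ as functions of $z$. Each takes values in $[0,1]$, is nondecreasing in $x$, and has mean $F(x)$, which is Lipschitz in $x$. A grid of mesh $\epsilon^2$ in $x$ therefore gives $C\epsilon^{-2q}$ brackets of $L^2$ size $C\epsilon$. Polynomial bracketing numbers are preserved under differences, under multiplication by a fixed bounded function, and, by Assumption~2, under multiplication by $\varepsilon^2-v(X)$. Now (E) and \eqref{kJ} prove \eqref{oracle}.

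\emph{Limit laws.} The finite-dimensional distributions of $n^{1/2}T_n^0$ converge to those of $\mathbb B+\Delta$ by Lyapunov's theorem. Apply (E) to increments over $|x-x'|\le\epsilon_n$, for an arbitrary sequence $\epsilon_n\to0$. This gives asymptotic equicontinuity, and hence weak convergence to a limit with continuous paths. The limits of the two statistics follow from the continuous mapping theorem and $F_n\Rightarrow F$. This proves Theorem~\ref{t1}, Corollary~\ref{c1} and Theorem~\ref{t2}(ii).

Under $H_1$, Proposition~\ref{p1} and \eqref{good} give $\max_B|\hat v_B-b_n-v_B|=o_p(1)$. Thus $\hat T_n(x)=\E[v(X)k_{J,x}(X)]+o_p(1)=T(x)+o_p(1)$ uniformly. The function $T$ is continuous and not identically zero, and $f\ge1/L$. So $\int T^2dF>0$, which completes Theorem~\ref{t2}(i).

\emph{The bootstrap.} Put $d_i=1(i>n_0)(\hat\varepsilon_i^2-\hat\sigma^2)-(\varepsilon_i^2-\E\varepsilon^2)$. On the pilot event in the proof of Proposition~\ref{p1}, the conditional second moment of $\hat\varepsilon_i^2-\varepsilon_i^2$ is at most $J^C\|m-\tilde m\|_2^2$. By \eqref{good}, $n^{-1}\sum_id_i^2=o_p(1)$ under each of the three hypotheses.

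Orthants form a Vapnik--Chervonenkis class, so Dudley's entropy bound gives
\begin{equation}\label{dudley}
\E_V\sup_x\Big|\sum_iV_id_i\{1(X_i\le x)-F_n(x)\}\Big|\le C\Big(\sum_id_i^2\Big)^{1/2}
\end{equation}
for any real numbers $d_i$. Together with $\sup|F_n-F|=o_p(1)$, this shows that
\[
n^{1/2}\hat T_n^*(x)=n^{-1/2}\sum_iV_i(\varepsilon_i^2-\E\varepsilon^2)k_x(X_i)+o_p(1)
\]
uniformly in $x$. Under $H_{1n}$, the conditional covariances of the leading term converge in probability to those of $\mathbb B$, and $\max_i\varepsilon_i^2=o_p(n^{1/2})$. The conditional Lindeberg theorem gives finite-dimensional convergence. Fact (E) gives unconditional equicontinuity, and Markov's inequality turns it into conditional equicontinuity in probability. Under $H_1$, \eqref{dudley} applied to the bootstrap marks shows that the critical values are $O_p(1)$, so the tests are consistent.

Finally, let $\E[\varepsilon^4]>\sigma^4$ under $H_0$. Then $\mathbb B(x)$ has positive variance whenever $0<F(x)<1$, so $\Prob(\mathbb B=0)=0$. The norm of a centered Gaussian element of a separable Banach space has no atom in $(0,\infty)$ (Tsirelson, 1975). Both null limits thus have continuous distribution functions. The rejection probabilities tend to $\alpha$ by Lemma 23.3 of van der Vaart (1998). \qed

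\subsection{Proof of Theorem \ref{t4}}

\emph{Upper bound.} Fix $\epsilon>0$. Choose a constant $J\ge J_0$ so large that $\Prob(\|m\|_\infty>J^{1/4})\le2LJ^{-1/4}\le\epsilon$ throughout $\mathcal P_\beta$, and that
\[
\max_Bv_B-\min_Bv_B\ge\tfrac12\osc v\qquad\text{for all }v\in\mathcal V .
\]
The second requirement can be met because $\{v\in\mathcal V:\osc v\le1\}$ is equicontinuous. Take $K$ as in Proposition~\ref{p2}. Propositions~\ref{p1} and~\ref{p2} show that $\max_B|\hat v_B-v_B-b_n|=O_p(r_n)$ uniformly on the event $\|m\|_\infty\le J^{1/4}$. Reject when $\max_B\hat v_B-\min_B\hat v_B>Ar_n/4$. For large $A$ and $n$, each error probability is at most $2\epsilon$.

\emph{Lower bound for $\beta\ge1$.} Take $X$ uniform, $m=0$ and normal errors. The variance functions $1$ and $1+An^{-1/2}\cos2\pi x_1$ give sample laws with Kullback--Leibler divergence at most $CA^2$ for large $n$. Pinsker's inequality gives the claim.

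\emph{Lower bound for $\beta<1$.} Two waves of adjacent frequencies produce a slowly varying envelope. We show that when their frequency is unknown, they look like heteroskedastic noise. The argument is a second-moment form of channel resolvability (Han and Verd\'u, 1993).

Fix a small $\kappa>0$ and put $R=\exp(n^{1/(1+\beta)})$, so that $nr_n=\log R$ and $r_n(\log R)^\beta=1$. Let $\zeta_1,\zeta_2$ be complex variables whose four real and imaginary parts are independent standard normals. For $\Omega\in[R,2R]$ define
\[
z(x_1)=\sqrt{\kappa r_n}\,(\zeta_1+\zeta_2e^{2\pi ix_1}),\qquad G_\Omega(x)=\operatorname{Re}\{z(x_1)e^{i\Omega x_1}\}.
\]
For each fixed $\Omega$, this is a stationary Gaussian field with covariance function $\kappa r_n\{\cos\Omega x_1+\cos(\Omega+2\pi)x_1\}$. Its logarithmic spectral moment is at most $2\kappa\{1+o(1)\}$, and its expected supremum tends to zero. With uniform $X$ and standard normal errors, it therefore defines a null law in $\mathcal P_\beta$ for large $n$.

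Condition on $\zeta=(\zeta_1,\zeta_2)$ in the event
\[
\mathcal E=\{|\zeta_1|+|\zeta_2|\le\kappa^{-1/4},\ |\zeta_1\zeta_2|\ge\kappa\}.
\]
On this event $|z|^2\le\sqrt\kappa\,r_n\le1$. Let $\phi$ be the standard normal density, and put
\[
p_u(y\mid x_1)=\phi\big(y-\operatorname{Re}\{z(x_1)e^{iu}\}\big),\qquad \bar p=\frac1{2\pi}\int_0^{2\pi}p_u\,du .
\]
Let $\bar P_\zeta$ be the law of an i.i.d.\ sample with uniform $X$ and conditional density $\bar p$. Its regression function is zero, and it satisfies Assumption~2. Its variance function is $v=1+|z|^2/2\in\mathcal V$, with
\[
\osc v=2\kappa r_n|\zeta_1\zeta_2|\ge2\kappa^2r_n .
\]
Let $P_\zeta$ be the null law of the sample given $\zeta$, mixed over $\Omega$ uniform on $[R,2R]$. We claim that $P_\zeta$ and $\bar P_\zeta$ merge in total variation, uniformly on $\mathcal E$.

With $\Omega'$ an independent copy of $\Omega$,
\[
\chi^2(P_\zeta,\bar P_\zeta)=\E(1+\Upsilon)^n-1,\qquad
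\Upsilon=\int_0^1\Xi(x_1,\Omega x_1,\Omega'x_1)\,dx_1,
\]
where $\chi^2$ here denotes the chi-squared divergence and
\[
\Xi(x_1,u,u')=\int\frac{(p_u-\bar p)(p_{u'}-\bar p)}{\bar p}\,dy .
\]
Jensen's inequality gives $\bar p\ge e^{-1/2}\phi$. Also $\int\{\phi(y-t)-\phi(y)\}^2/\phi(y)\,dy=e^{t^2}-1$. Hence $|\Xi|\le C|z|^2\le C\sqrt\kappa\,r_n$, with an absolute constant $C$.

The same lower bound on $\bar p$ shows that $\partial_u^2\partial_{u'}^2\Xi$ is bounded by an absolute constant. Moreover, $\Xi$ is $2\pi$-periodic and has mean zero in each of $u$ and $u'$. Consequently
\[
\Xi(x_1,u,u')=\sum_{j,l\ne0}\Xi_{jl}(x_1)e^{i(ju+lu')},\qquad |\Xi_{jl}|\le Cj^{-2}l^{-2}.
\]
For fixed $\Omega'$ and $j\ne0$, Plancherel's theorem gives
\[
\frac1R\int_R^{2R}\Big|\int_0^1\Xi_{jl}(x_1)e^{i(j\Omega+l\Omega')x_1}dx_1\Big|^2d\Omega\le\frac{2\pi}R\int_0^1|\Xi_{jl}|^2 .
\]
Taking square roots and summing over $j$ and $l$, we find $\E|\Upsilon|\le CR^{-1/2}$. Therefore
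\[
\chi^2(P_\zeta,\bar P_\zeta)\le n\,\E|\Upsilon|\;e^{n\sup|\Upsilon|}\le CnR^{-1/2+C\sqrt\kappa}\to0
\]
when $\kappa$ is small. This proves the claim.

For any test, the largest type I error is at least $\E_\zeta[1_{\mathcal E}\,\E_{P_\zeta}\varphi]$. By the claim, this equals $\E_\zeta[1_{\mathcal E}\,\E_{\bar P_\zeta}\varphi]+o(1)$. The largest type II error at separation $2\kappa^2r_n$ is at least $\E_\zeta[1_{\mathcal E}\,\E_{\bar P_\zeta}(1-\varphi)]$. Adding the two bounds gives $\liminf_n\mathcal R_n(2\kappa^2r_n)\ge\Prob(\mathcal E)$, which tends to one as $\kappa\to0$. \qed

\subsection{Proof of Proposition \ref{p3} and Remark \ref{r3}}

Let $G_0$ be Gaussian white noise convolved with a smooth compactly supported function, scaled so that its variance is one and its covariance vanishes beyond distance one. Put $\eta=c(\log n)^{-\beta}$ and $G(x)=\sqrt\eta\,G_0(n^3x)$. Its logarithmic spectral moment is at most $C\eta(\log n)^\beta$. Gaussian concentration on each of $n^{3q}$ unit cubes gives $\E\sup_{[0,1]^q}|G|\le C(\eta\log n)^{1/2}$. For $\beta\ge1$ and small $c$, both quantities are at most $L$.

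Take $X$ uniform, $m=G$ and standard normal errors. With probability $1-O(1/n)$, no two covariates lie within distance $n^{-3}$. Given such covariates, the responses are independent $N(0,1+\eta)$ variables. The sample law is thus within $O(1/n)$ in total variation of the law with $m=0$ and normal errors of variance $1+\eta$. No estimator can be closer than $\eta/2$ to both variances, which proves the proposition.

If $G$ is multiplied by $(2+\cos2\pi x_1)^{1/2}$, the same argument matches the homoskedastic law to the law with $m=0$ and $v=1+\eta(2+\cos2\pi x_1)$. This proves the remark. \qed

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt \parsep=0pt}
\item Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.
\item Beskos, A., Papaspiliopoulos, O., Roberts, G. O. and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. \emph{J. R. Stat. Soc. B} 68, 333--382.
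\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Burq, N. and Tzvetkov, N. (2008). Random data Cauchy theory for supercritical wave equations I: local theory. \emph{Invent. Math.} 173, 449--475.
\item Cai, T. T. and Low, M. G. (2005). Nonquadratic estimators of a quadratic functional. \emph{Ann. Statist.} 33, 2930--2956.
\item Chown, J. and M\"uller, U. U. (2018). Detecting heteroscedasticity in non-parametric regression using weighted empirical processes. \emph{J. R. Stat. Soc. B} 80, 951--974.
\item Dette, H. and Munk, A. (1998). Testing heteroscedasticity in nonparametric regression. \emph{J. R. Stat. Soc. B} 60, 693--708.
\item Feng, Y. and Song, X. (2026). Robust tests for heteroskedasticity in nonparametric regression under covariate-dependent higher-order moments. arXiv:2611.15625.
\item Han, T. S. and Verd\'u, S. (1993). Approximation theory of output statistics. \emph{IEEE Trans. Inform. Theory} 39, 752--772.
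\item Kotekal, S. and Kundu, S. (2025). Optimal heteroskedasticity testing in nonparametric regression. \emph{Ann. Statist.} 53. arXiv:2310.12424.
\item Last, G. and Penrose, M. D. (2011). Poisson process Fock space representation, chaos expansion and covariance inequalities. \emph{Probab. Theory Related Fields} 150, 663--690.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.
\item Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2, 335--421.
\item Tang, W., Zhang, L. and Banerjee, S. (2021). On identifiability and consistency of the nugget in Gaussian spatial process models. \emph{J. R. Stat. Soc. B} 83, 1044--1070.
\item Tsirelson, B. S. (1975). The density of the distribution of the maximum of a Gaussian process. \emph{Theory Probab. Appl.} 20, 847--856.
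\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. \emph{Ann. Statist.} 36, 646--664.
\item Yu, G. and Bien, J. (2019). Estimating the error variance in a high-dimensional linear model. \emph{Biometrika} 106, 533--546.
\item Zheng, X. (2009). Testing heteroscedasticity in nonlinear and nonparametric regressions. \emph{Canad. J. Statist.} 37, 282--300.
\end{list}}

\end{document}
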